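# THE LENGTH OF THE SHORTH AT MANY LEVELS

Claude

*Autonomous unpublished manuscript*

A sample of size $n$ is drawn from a continuous unimodal density, and the length of its shortest $\alpha$-fraction is recorded for all multiples $\alpha$ of $1/k$ in a fixed interval $[\alpha_0,\alpha_1]\subset(0,1)$. The density is assumed to be twice continuously differentiable, with nonzero slope, near the ends of the corresponding population intervals. We show that Grübel's Gaussian limit approximates the joint law of these lengths in total variation if and only if $k=o(n^{2/9})$, and that some Gaussian law does so if and only if $k=o(n^{1/4})$. At the first threshold the limiting distance is computed. Beyond it, the lengths separate certain densities that have the same concentration function.

*Key words and phrases.* Shorth, empirical concentration function, total variation, Brownian motion with parabolic drift, Airy functions.

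## 1. Introduction

Grübel (1988) proved that the length of the shortest $\alpha$-fraction of a sample, as a process in $\alpha$, has a Gaussian limit at rate $n^{-1/2}$. For symmetric densities the limit is the same as for differences of symmetrically placed order statistics. Einmahl and Mason (1992) extended the theorem to generalized quantile processes, Polonik (1997) gave Bahadur–Kiefer approximations, and Einmahl and Geilen (1998) obtained a strong approximation. The position of the interval converges at rate $n^{-1/3}$ [Kim and Pollard (1990)]; Radchenko (2008) derived the joint limit of position and length.

These theorems concern weak convergence or uniform distance. They do not say at how many levels the lengths may be treated as a Gaussian vector, as is done in a likelihood ratio or a chi-square statistic. That is a question about total variation, and we answer it for smooth unimodal densities and levels spaced $1/k$ apart. For differences of order statistics, $k$ may be almost as large as $n^{1/2}$; see Section 4.1 and, for the classical theory, Reiss (1989, Chapter 4). For the shorth, Grübel's limit is valid exactly when $k=o(n^{2/9})$. Subtracting a diagonal matrix from its covariance extends the range to $k=o(n^{1/4})$, and no choice of mean and covariance extends it further. The diagonal matrix depends on the asymmetry of the density, which neither the population lengths nor Grübel's limit reflect.

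The proof replaces the lengths, in total variation, by a Gaussian vector plus independent non-Gaussian terms, one for each level (Proposition 8 and Section 3.6). The second and third cumulants of these terms produce the two thresholds. They are evaluated with Airy functions (Proposition 10).

The results are stated in Section 2 and proved in Section 3. Section 4 contains comparisons and an example.

## 2. Notation and the results

Let $X_{1:n}\le\dots\le X_{n:n}$ be an ordered sample from a distribution function $F$ with a continuous unimodal density $f$. Fix $0<\alpha_0<\alpha_1<1$. We assume throughout that for every $\alpha\in[\alpha_0,\alpha_1]$ there are points $a=a(\alpha)<b=b(\alpha)$ such that

$$
\begin{gathered}
F(b)-F(a)=\alpha,\qquad f(a)=f(b)=:g(\alpha)>0,\\
f\text{ is }C^2\text{ near }a\text{ and }b,\qquad f'(a)>0>f'(b).
\end{gathered}\tag{1}
$$

Symmetry is not required. The interval $[a,b]=\{f\ge g\}$ is the shortest one of probability $\alpha$. By the implicit function theorem, $a$ and $b$ are $C^2$ with $a'<0<b'$, and $H=b-a$ satisfies $H'=1/g$. Put

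$$
\hat H_n(\alpha)=\min_i\,(X_{i+\lceil n\alpha\rceil-1:n}-X_{i:n}),\qquad Y_n=n^{1/2}g\,(\hat H_n-H).
$$

In this normalization Grübel's limit is the Brownian bridge.

Let $k=k_n\to\infty$ be real numbers, and let $I_k=\{t_1<\dots<t_d\}$ be the set of multiples of $1/k$ in $[\alpha_0,\alpha_1]$. Write $P_{n,k}$ for the law of $(Y_n(t))_{t\in I_k}$, and put $\Sigma_k=(s\wedge t-st)_{s,t\in I_k}$. For a function $h$, $D_k(h)$ is the diagonal matrix with entries $h(t)$, $t\in I_k$. The distance between laws is $\|P-Q\|=\sup_A|P(A)-Q(A)|$.

Let $W$ be two-sided Brownian motion with $\operatorname{var}W(y)=2|y|$. Let $Z$ be the maximum of $W(y)-y^2$ and $\xi$ its location. Define

$$
v=2E|\xi|-\operatorname{var}Z,\qquad q=\frac{f'(a)-f'(b)}{2g^2},\qquad w=v\,q^{-2/3}.
$$

We shall prove that $v>0$; numerically, $v\approx0.51$. The functions $q$ and $w$ are then positive and $C^1$ on $[\alpha_0,\alpha_1]$.

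We begin with a corrected Gaussian approximation.

**THEOREM 1.** *If $k=o(n^{1/4})$, then*
$$\|P_{n,k}-N(0,\Sigma_k-n^{-1/3}D_k(w))\|\to0.$$

The next two theorems are the main results. With $\Phi$ the standard normal distribution function, put

$$
\Delta(\tau,h)=2\Phi\left(\frac12\Big(3\tau^3\int_{\alpha_0}^{\alpha_1}h^2\Big)^{1/2}\right)-1,
$$

and $\Delta(\infty,h)=1$ for continuous $h\not\equiv0$.

**THEOREM 2.** *If $k/n^{2/9}\to\tau\in[0,\infty]$, then*
$$\|P_{n,k}-N(0,\Sigma_k)\|\to\Delta(\tau,w).$$
*In particular, this distance tends to $0$ if and only if $k=o(n^{2/9})$.*

**THEOREM 3.** *Let $\delta_n$ be the infimum of $\|P_{n,k}-G\|$ over all Gaussian laws $G$ on $\mathbb R^d$. Then $\delta_n\to0$ if and only if $k=o(n^{1/4})$. If $k/n^{1/4}\to\infty$, then $\delta_n\to1$.*

The first threshold also determines when the lengths carry information about $f$ that is absent from $H$.

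**THEOREM 4.** *Let $\tilde f$ be a second continuous unimodal density satisfying (1), with $\tilde H=H$ on $[\alpha_0,\alpha_1]$ and $\tilde w\not\equiv w$. If $k/n^{2/9}\to\tau\in[0,\infty]$, then the distance between the laws of $(\hat H_n(t))_{t\in I_k}$ under $f$ and under $\tilde f$ tends to $\Delta(\tau,w-\tilde w)$.*

## 3. Proofs

Positive constants $c,C$ may depend on $f,\alpha_0,\alpha_1$ and may change from line to line. All estimates are uniform in the level $t$ and are meant for large $n$. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Pinsker's inequality bounds $2\|P-Q\|^2$ by the Kullback–Leibler divergence, which is additive over products and at most the $\chi^2$-divergence.

**3.1.** We need two standard facts about Gaussian vectors. The first is a finite-dimensional use of the change of variables in Ramer (1974).

**LEMMA 5.** *Let $X$ be standard normal in $\mathbb R^r$. Let $\Psi:\mathbb R^r\to\mathbb R^r$ be Lipschitz, with $|\Psi|\le\delta$ and $\|\Psi'\|_2\le\delta\le\frac12$ almost everywhere. Then the laws of $X+\Psi(X)$ and $X$ are at distance at most $\delta$.*

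PROOF. The map $x\mapsto x+\Psi(x)$ is a bi-Lipschitz bijection. By change of variables and Gaussian integration by parts, the divergence of the first law from the second is

$$
E\big[\tfrac12|\Psi|^2+\langle X,\Psi\rangle-\log\det(I+\Psi')\big]
=E\big[\tfrac12|\Psi|^2+\operatorname{tr}\Psi'-\log\det(I+\Psi')\big].
$$

This is at most $\frac12\delta^2+\sum_{j\ge2}\delta^j/j\le\frac32\delta^2$. □

**LEMMA 6.** *Let $A_n,A_n'$ be positive definite and put $E_n=A_n^{-1/2}(A_n'-A_n)A_n^{-1/2}$. Suppose that $E_n\to0$ in operator norm, $\|E_n\|_2^2\to2s^2$ with $0\le s<\infty$, and $\mu_n^TA_n^{-1}\mu_n\to0$. Then*
$$\|N(0,A_n)-N(\mu_n,A_n')\|\to2\Phi(s/2)-1.$$

PROOF. The shift $\mu_n$ changes the distance by $o(1)$, so omit it. Let $e_i$ be the eigenvalues of $E_n$. Under the first law, the log likelihood ratio is
$$\Lambda=\tfrac12\sum_i\Big[\frac{e_i}{1+e_i}X_i^2-\log(1+e_i)\Big]$$
with independent standard normal $X_i$. It converges in law to $N(-s^2/2,s^2)$, and the distance equals $E(1-e^\Lambda)_+$. □

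We shall apply this with the identity

$$
x^T\Sigma_k^{-1}x=\frac{x_1^2}{t_1}+k\sum_{j<d}(x_{j+1}-x_j)^2+\frac{x_d^2}{1-t_d}.\tag{2}
$$

In particular, $\Sigma_k^{-1}$ has operator norm $O(k)$.

**3.2.** We next localize the minimum. Write $X_{i:n}=F^{-1}(U_i)$ with $U_i=S_i/S_{n+1}$, where the $S_i$ are partial sums of independent standard exponential variables. For a level $t$, put

$$
p=F(a(t)),\qquad i_t=\lfloor np\rfloor,\qquad j_t=i_t+\lceil nt\rceil-1,
$$
$$
R_t(u,u')=g(t)\big(F^{-1}(u')-F^{-1}(u)-H(t)\big)-(u'-u-t).
$$

Then $n^{1/2}Y_n(t)$ is the minimum, over admissible integers $y$, of

$$
n(U_{j_t+y}-U_{i_t+y}-t)+nR_t(U_{i_t+y},U_{j_t+y}).\tag{3}
$$

Near $(p,p+t)$ the function $R_t$ is $C^3$, and

$$
R_t(p+x,p+t+x')=\frac{f'(a)x^2-f'(b)x'^2}{2g^2}+O(|x|^3+|x'|^3).\tag{4}
$$

Let $m=\lceil n^{2/3}\log n\rceil$, and let $V_t$ be the minimum of (3) over $|y|\le m$.

**LEMMA 7.** *With probability tending to $1$, $n^{1/2}Y_n(t)=V_t$ for all $t\in[\alpha_0,\alpha_1]$.*

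PROOF. Let $A$ be the symmetric difference of $[F^{-1}(u),F^{-1}(u')]$ and $[a,b]$. Then $R_t(u,u')=\int_A|f-g|$. The density is bounded, and unimodality and (1) give $P(|f(X_1)-g|\le\varepsilon)\le C\varepsilon$. Hence

$$
R_t(u,u')\ge cP(X_1\in A)^2\ge c(u-p)^2\qquad\text{if }u'-u\ge t/2.
$$

By Bernstein's inequality, with probability tending to $1$,
$$|S_j-S_i-(j-i)|\le C|j-i|^{1/2}\log n\qquad\text{for all }0\le i,j\le n+1.$$
On this event the first term of (3) differs from its value at $y=0$ by $O(|y|^{1/2}\log n)$. The second term is $O(\log^2n)$ at $y=0$. For $|y|>m$ it is at least $cy^2/n\ge c|y|^{1/2}\log^{3/2}n$. So no such $y$ is a minimizer. □

**3.3.** For a standard Brownian motion $B$, define

$$
V_t^*=\min_{y\in[-m,m]}\big\{B(j_t+y)-B(i_t+y)-tB(n+1)+q(t)y^2/n\big\},\qquad t\in I_k.
$$

**PROPOSITION 8.** *If $k\le n^{3/10}$, the distance between $P_{n,k}$ and the law of $n^{-1/2}V^*$ tends to $0$.*

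PROOF. By Lemma 7 it suffices to compare $V=(V_t)_{t\in I_k}$ with $V^*$. Call the intervals $[i_t-m,i_t+m]$ and $[j_t-m,j_t+m]$, $t\in I_k$, *windows*. Since $a'<0<b'$ and $m=o(n/k)$, they are disjoint. Their complement in $[0,n+1]$ consists of $2d+1$ *gaps*, of lengths $n_l\ge cn/k$. Let $x_l$ be the increment of $S_i-i$ over gap $l$. The vector $V$ is a function of $x=(x_l)$ and of the exponential variables in the windows.

By the entropy formula for the gamma law and Stirling's formula, the divergence of the law of $x_l$ from $N(0,n_l)$ is $O(1/n_l)$. These divergences sum to $O(k^2/n)\to0$. We may therefore take the $x_l$ to be independent $N(0,n_l)$ variables, defining $V$ arbitrarily where (3) is meaningless.

We use the theorem of Komlós, Major and Tusnády (1976). It couples the first $n$ partial sums of standardized i.i.d. variables, whose moment generating function is finite near $0$, to a Brownian motion with maximal error $O_P(\log n)$. Apply it, independently of $x$, to the centred exponential variables of all windows, concatenated in order. Construct $B$ from the resulting Brownian increments in the windows and the increments $x_l$ over the gaps.

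Condition on all the window variables. With probability tending to $1$, the coupling error is at most $\log^2n$, the concatenated partial sums are bounded by $n^{1/2}\log n$, and $B$ oscillates by at most $\log n$ on each unit interval in a window. Fix such a realization. Let $K$ be the set of $x$ whose partial sums are all bounded in modulus by $n^{1/2}\log n$. It is convex, and its probability tends to $1$.

For $x\in K$ and $|y|\le m$, the first term of (3) equals
$$B(j_t+y)-B(i_t+y)-tB(n+1)+O(\log^2n).$$
Both $U_{i_t+y}-p$ and $U_{j_t+y}-p-t$ equal $y/n+O(n^{-1/2}\log n)$. By (4), the second term of (3) is $q(t)y^2/n+O(n^{1/6}\log^2n)$. Thus $\rho_t(x)=V_t-V_t^*$ satisfies

$$
|\rho_t(x)|\le Cn^{1/6}\log^2n.\tag{5}
$$

We also need a Lipschitz bound. Let $e_{tl}$ be $1$ if gap $l$ lies between $i_t$ and $j_t$, and $0$ otherwise. Then $V_t^*$ is affine in $x$, with $\partial V_t^*/\partial x_l=e_{tl}-t$. For $i$ in a window,
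$$\partial U_i/\partial x_l=\big(1\{\text{gap }l\text{ precedes }i\}-U_i\big)/S_{n+1}.$$
The gradient of $R_t$ is $O(m/n)$ at the points concerned. So on $K$ the derivative of (3) with respect to $x_l$ is $e_{tl}-t+O(m/n)$, uniformly in $y$. Taking a minimum preserves a common Lipschitz constant. With $|x|_*^2=\sum x_l^2/n_l$, we obtain for $x,x'\in K$

$$
|\rho_t(x)-\rho_t(x')|\le\frac{Cm}{n}\sum_l|x_l-x_l'|\le Cn^{1/6}(\log n)\,|x-x'|_*.\tag{6}
$$

Extend each $\rho_t$ from $K$ to the whole space so that (5) and (6) remain true.

Now we absorb the error into the gaps. For $r\in\mathbb R^d$ put $r_{d+1}=0$. Let $Jr$ have entry $r_1$ in the central gap, entry $r_{j+1}-r_j$ in the gap following the right-hand window of level $t_j$, and zeros elsewhere. Its entries sum to $0$, and those between the two windows of level $t_j$ sum to $r_j$. Therefore

$$
V(x)=V^*(x+J\rho(x))\quad\text{for }x\in K,\qquad |Jr|_*^2\le C(k/n)|r|^2.
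$$

In the standardized coordinates $x_l/n_l^{1/2}$, the map $\Psi=J\rho$ satisfies, by (5) and (6),
$$|\Psi|^2+\|\Psi'\|_2^2\le Ck^2n^{-2/3}\log^4n\to0.$$
Lemma 5 shows that the conditional laws of $V$ and $V^*$ are at distance $o(1)$, uniformly over the realizations fixed above. Integration completes the proof. □

**3.4.** We now study a single level. For $1\le T\le A$, put

$$
Z_T=\max_{|y|\le T}(W(y)-y^2),\qquad N_A=\tfrac12\big(W(A)+W(-A)\big),
$$
$$
M_T(u)=E\exp\{u(Z_T-N_A)-Au^2/2\},\qquad u\in\mathbb C.
$$

The increment $N_A-N_T$ is $N(0,A-T)$ and independent of $(Z_T,N_T)$, so $M_T$ does not depend on $A$. Write $\log M_T(u)=\sum_j\kappa_j(T)u^j/j!$ near $0$. The first three cumulants of $Z_T-N_A$ are then $\kappa_1(T)$, $A+\kappa_2(T)$ and $\kappa_3(T)$.

**LEMMA 9.** (a) *As $T\to\infty$, $M_T$ converges locally uniformly to an entire function $M$, and*

$$
M(-s)=E\exp\Big\{-s\max_y\big(W(y)+s|y|-y^2\big)\Big\},\qquad s>0.\tag{7}
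$$

*If $\log M(u)=\sum\kappa_ju^j/j!$, then $\kappa_j(T)=\kappa_j+O(e^{-cT^3})$ for $j\le3$, and $\kappa_2=-v$.*

(b) *If $T$ is large and $A\ge T^4$, the $\chi^2$-divergence of the law of $Z_T-N_A$ from the normal law with the same mean and variance is at most $CA^{-3}$.*

PROOF. Since $|Z_T-N_T|\le2\max_{|y|\le T}|W(y)|$, we have

$$
|M_T(u)|\le Ce^{CT|u|^2}.\tag{8}
$$

For $T\le T'\le T+1$, the event $Z_T\ne Z_{T'}$ requires $W(y)>y^2$ for some $|y|\ge T$, which has probability $O(e^{-cT^3})$. Take $A=T'$ in both definitions. The Cauchy–Schwarz inequality gives
$$|M_{T'}(u)-M_T(u)|\le Ce^{CT|u|^2-cT^3}.$$
This proves the convergence statements.

We have $\operatorname{cov}(W(y),N_A)=|y|$ for $|y|\le A$. The Cameron–Martin formula therefore gives (7) for $M_T$, with the maximum restricted to $|y|\le T$, and bounded convergence gives (7) itself. The same formula shows that $\operatorname{cov}(Z_T,N_A)$ is the derivative at $s=0$ of $E\max_{|y|\le T}(W(y)+s|y|-y^2)$. This is the mean modulus of the almost surely unique maximizer. Hence
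$$\kappa_2(T)=\operatorname{var}Z_T-2\operatorname{cov}(Z_T,N_A)\to-v.$$

For (b), let $X$ be the standardized version of $Z_T-N_A$, and put $\sigma^2=A+\kappa_2(T)$. Then $Ee^{sX-s^2/2}=\Lambda(s/\sigma)$, where

$$
\Lambda(u)=M_T(u)e^{-\kappa_1(T)u-\kappa_2(T)u^2/2}=1+\sum_{j\ge3}b_ju^j.
$$

The coefficient $b_3=\kappa_3(T)/6$ is bounded. The function $\Lambda$ also satisfies (8), so Cauchy's estimate at radius $(j/T)^{1/2}$ gives $j!\,b_j^2\le(CT)^j$. Consequently

$$
\sum_{j\ge3}j!\,b_j^2\sigma^{-2j}\le CA^{-3}+C(T/A)^4\le CA^{-3}.\tag{9}
$$

The Hermite series $r=1+\sum_{j\ge3}b_j\sigma^{-j}\mathrm{He}_j$ thus converges in $L^2(d\Phi)$. The measure $r\,d\Phi$ has the same Laplace transform as $X$, so it is the law of $X$. The left side of (9) is the required divergence. □

**3.5.** The two thresholds are sharp only if $\kappa_2$ and $\kappa_3$ are nonzero. The eigenfunction method used to show this comes from Daniels and Skyrme (1985) and Groeneboom (1989). Integrals of $\mathrm{Ai}^{-2}$ for the mean of $Z$ appear in Janson, Louchard and Martin-Löf (2010). For the standard properties of Airy functions, see Olver, Lozier, Boisvert and Clark (2010, Chapter 9).

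**PROPOSITION 10.** *We have $v>0.45$ and $\kappa_3>0.04$.*

PROOF. *A series for $M$.* Fix $s>0$. Let $P_T(z)$ be the probability that $z-W(y)+y^2-sy>0$ on $[0,T]$. The two halves of $W$ are independent, so (7) gives

$$
M(-s)=s\int_0^\infty e^{-sz}P_\infty(z)^2\,dz.
$$

Put $r=T-s/2$. By the Cameron–Martin and Feynman–Kac formulae,

$$
e^{-sz/2}P_T(z)=e^{-s^3/24-r^3/3}\int_0^\infty K_T(z,x)e^{rx}\,dx,
$$

where $K_T$ is the symmetric heat kernel of $-d^2/dx^2+x$ on $(0,\infty)$ with Dirichlet boundary condition. Let $-a_j$ be the zeros of $\mathrm{Ai}$. This operator has eigenvalues $a_j$ and the orthonormal eigenbasis $\mathrm{Ai}(x-a_j)/\mathrm{Ai}'(-a_j)$.

Since $\int_{\mathbb R}e^{rx}\mathrm{Ai}(x)\,dx=e^{r^3/3}$ for $r>0$, and $\mathrm{Ai}$ is bounded,
$$\int_0^\infty e^{rx}\mathrm{Ai}(x-a_j)\,dx=e^{ra_j+r^3/3}+O(1/r).$$
Letting $T\to\infty$, we find that the $j$th coefficient of $e^{-sz/2}P_\infty(z)$ is $e^{-s^3/24-sa_j/2}/\mathrm{Ai}'(-a_j)$. Parseval's identity yields

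$$
e^{s^3/12}M(-s)=\sum_j\frac{s\,e^{-sa_j}}{\mathrm{Ai}'(-a_j)^2}.
$$

*An integral for $M$.* Because $\mathrm{Ai}''(-a_j)=0$, the summands are the residues of $e^{s\zeta}/\mathrm{Ai}(\zeta)^2$. Integrate along the rays $\arg\zeta=\pm2\pi/3$, closing to the left by arcs that pass midway between zeros. On these arcs $|\mathrm{Ai}(\zeta)|\ge c|\zeta|^{-1/4}$, so their contribution tends to $0$.

For $x\ge0$ put $\theta=\arctan(\mathrm{Ai}/\mathrm{Bi})\in(0,\pi/6]$ and $D=\mathrm{Ai}^2+\mathrm{Bi}^2$. Then

$$
\theta'=-\frac1{\pi D},\qquad \mathrm{Ai}(xe^{2\pi i/3})=\tfrac12e^{\pi i/3}\big(\mathrm{Ai}(x)-i\,\mathrm{Bi}(x)\big).
$$

The contour integral becomes

$$
e^{-u^3/12}M(u)=4\,\operatorname{Im}\int_0^\infty\exp\{uxe^{-\pi i/3}-2i\theta(x)\}\,\theta'(x)\,dx.
$$

This holds for $u<0$, and by analyticity for all real $u$. Let $m_j$ be the $j$th derivative of either side at $0$. Then

$$
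v=m_1^2-m_2,\qquad \kappa_3=\tfrac12+m_3-3m_1m_2+2m_1^3.\tag{10}
$$

With $\varphi_1=1-2\cos(\pi/3+2\theta)$ and $\varphi_2=4\sin^2\theta$, integration by parts gives

$$
m_1=\int_0^\infty\varphi_1\,dx,\qquad m_2=2\int_0^\infty x(\varphi_1-\varphi_2)\,dx,\qquad m_3=-3\int_0^\infty x^2\varphi_2\,dx.
$$

*Bounds for the integrals.* Airy's equation gives $D''>0$ on $[0,\infty)$, and $D'(0)=2/(\pi\sqrt3)$. Hence $\theta''=\pi D'\theta'^2\ge(2/\sqrt3)\theta'^2$. It follows that
$$\varphi_1''=8\cos(\pi/3+2\theta)\theta'^2+4\sin(\pi/3+2\theta)\theta''\ge0,$$
and also $\varphi_2''\ge0$.

Let $x_i=i/4$, $i\ge1$. Every convex $\varphi$ that decreases to $0$ satisfies

$$
\begin{gathered}
\int\varphi\ge\frac14\sum\varphi(x_i)+\frac{\varphi(0)}8+\frac{\varphi'(0)}{128},\\
\frac14\sum x_i\varphi(x_i)\le\int x\varphi\le\frac14\sum x_i\varphi(x_i)+\frac{\varphi(0)}{96},\\
\int x^2\varphi\le\frac14\sum\Big(x_i^2+\frac1{96}\Big)\varphi(x_i)+\frac{\varphi(0)}{768}.
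\end{gathered}
$$

The first bound uses tangents, and the two upper bounds use chords. The remaining bound need only be checked for $\varphi=(z-x)_+$. After rescaling it reads $N(N+1)(3z-2N-1)\le z^3$ with $N=\lfloor z\rfloor$, which follows from the arithmetic–geometric mean inequality.

Here $\varphi_1(0)=2$, $\varphi_1'(0)>-2.19$ and $\varphi_2(0)=1$. To five decimals, the Airy power series give:

| $x$ | Ai/Bi | $x$ | Ai/Bi | $x$ | Ai/Bi |
|---|---|---|---|---|---|
| 0.25 | 0.39954 | 1.25 | 0.06713 | 2.25 | 0.00518 |
| 0.50 | 0.27122 | 1.50 | 0.03819 | 2.50 | 0.00243 |
| 0.75 | 0.17810 | 1.75 | 0.02062 | 2.75 | 0.00109 |
| 1.00 | 0.11205 | 2.00 | 0.01059 | 3.00 | 0.00047 |

Each later value is at most $2/3$ of its predecessor, since $\mathrm{Ai}'/\mathrm{Ai}\le-\sqrt x$ and $\mathrm{Bi}$ increases. Including these tails,

$$
\begin{aligned}
\sum\varphi_1(x_i)&>4.064,& \sum x_i\varphi_1(x_i)&<2.570,\\
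\sum x_i\varphi_2(x_i)&>0.451,& \sum\big(x_i^2+\tfrac1{96}\big)\varphi_2(x_i)&<0.282.
\end{aligned}
$$

Thus $m_1>1.248$, $m_2<1.102$ and $m_3>-0.216$. In this region both expressions in (10) increase with $m_1$ and decrease with $m_2$. Substitution proves the assertion. □

**3.6.** We return to $V^*$, with $k\le n^{3/10}$. Choose $\ell\asymp n/k$ so that the intervals of radius $\ell$ about all the $i_t$ and $j_t$ are disjoint and lie in $[0,n+1]$. Put

$$
L_t=B(j_t)-B(i_t)-tB(n+1),
$$
$$
W_t(y)=B(i_t+y)-B(i_t)-B(j_t+y)+B(j_t),\qquad |y|\le\ell,
$$

and $N^{(t)}=\frac12(W_t(\ell)+W_t(-\ell))$. The $W_t$ are independent copies of $W$ on $[-\ell,\ell]$. The intervals $[i_t,j_t]$ are nested, so

$$
\operatorname{cov}(L_s,W_t(y))=|y|\,1\{s=t\}=\operatorname{cov}(N^{(s)},W_t(y)).
$$

The Gaussian vector $(L_t-N^{(t)})_t$ is therefore independent of all the $W_t$, and

$$
V_t^*=(L_t-N^{(t)})+\eta_t,\qquad \eta_t=N^{(t)}-\max_{|y|\le m}\big(W_t(y)-q(t)y^2/n\big).\tag{11}
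$$

The $\eta_t$ are independent. Put $\lambda_t=(n/q(t))^{2/3}$. By Brownian scaling,

$$
\eta_t\overset{\mathcal D}{=}-\lambda_t^{1/2}(Z_T-N_A),\qquad T=m/\lambda_t\asymp\log n,\qquad A=\ell/\lambda_t\asymp n^{1/3}/k.\tag{12}
$$

PROOF OF THEOREM 1. In (11), replace each $\eta_t$ by an independent normal variable with the same mean and variance. By (12) and Lemma 9(b), the total divergence is $O(k^4/n)\to0$.

By Lemma 9(a) and Proposition 8, $P_{n,k}$ is thus within $o(1)$ of a Gaussian law with mean $\mu$ and covariance $\Sigma_k-n^{-1/3}D_k(w)+E$, where

$$
\mu_t=-n^{-1/6}\kappa_1q(t)^{-1/3}+O(1/n),\qquad E_{st}=O(1/n).
$$

Since $q$ is $C^1$, (2) gives $\mu^T\Sigma_k^{-1}\mu=O(n^{-1/3})$. It also gives
$$\|\Sigma_k^{-1/2}E\Sigma_k^{-1/2}\|_2=O(k^2/n).$$
Finally, subtracting $n^{-1/3}D_k(w)$ changes the quadratic form of $\Sigma_k$ only by a factor $1+O(kn^{-1/3})$. Lemma 6 with $s=0$ now removes $\mu$ and $E$. □

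PROOF OF THEOREMS 2 AND 4. Let $\tau<\infty$, and let $h$ be continuous. The matrix
$$E_n=n^{-1/3}\Sigma_k^{-1/2}D_k(h)\Sigma_k^{-1/2}$$
has operator norm $O(kn^{-1/3})\to0$. By (2),

$$
\|E_n\|_2^2=k^2n^{-2/3}\Big(4\sum_jh(t_j)^2+2\sum_{j<d}h(t_j)h(t_{j+1})+O(1)\Big)\to6\tau^3\int_{\alpha_0}^{\alpha_1}h^2.
$$

Theorem 1 and Lemma 6, with $h=-w$, give the limit in Theorem 2.

In Theorem 4 we have $\tilde g=g$, so the normalization of $\hat H_n$ is the same under both densities. Apply Theorem 1 to each and take $h=w-\tilde w$. Replacing $\Sigma_k$ in $E_n$ by $\Sigma_k-n^{-1/3}D_k(w)$ changes both norms by a factor $1+o(1)$. Lemma 6 gives the stated limit.

If $\tau=\infty$, fix $0<\tau'<\infty$ and let $r=\lfloor k/(\tau'n^{2/9})\rfloor$. Then $I_{k/r}\subset I_k$ and $k/r\sim\tau'n^{2/9}$. Passing to marginals cannot increase distance, so the result follows on letting $\tau'\to\infty$. The last statement of Theorem 2 follows by taking subsequences, since $w>0$. □

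**3.7.** It remains to exclude all Gaussian laws at once. We use the fact that every Gaussian law is reproduced by the combination $\beta_1X+\beta_2X'+\beta_3X''$ of three independent copies whenever

$$
\sum\beta_i=\sum\beta_i^2=1.\tag{13}
$$

The circle (13) contains $(1,0,0)$ and $(\frac23,\frac23,-\frac13)$. On it, $\sum\beta_i^3$ therefore takes every value in $[\frac59,1]$.

PROOF OF THEOREM 3. Sufficiency of $k=o(n^{1/4})$ is Theorem 1. For the other assertions we pass to subsequences and subgrids, and may assume $cn^{1/4}\le k\le n^{3/10}$. By Proposition 8 it suffices to consider the law $P$ of $V^*$. For $\beta$ satisfying (13), let $P^\beta$ be the law of the corresponding combination of three independent copies of $V^*$.

For $x\in\mathbb R^d$ and $j\le d/3$, let $Q_j(x)$ be $x_{3j-2}-2x_{3j-1}+x_{3j}$ minus its mean under $P$. The term $tB(n+1)$ cancels in these second differences, and different $j$ involve disjoint increments of $B$. So the $Q_j$ are independent under $P$, and hence under $P^\beta$. Their sixth moments are $O((n/k)^3)$. By (11), (12), Lemma 9(a) and Proposition 10,

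$$
E_PQ_j^3=\big(6\kappa_3+o(1)\big)\frac{n}{q(t_{3j-1})}\asymp n.
$$

Consequently the statistic $\Gamma=\sum_jQ_j^3\big/\sum_jE_PQ_j^3$ satisfies

$$
E_{P^\beta}\Gamma=\sum\beta_i^3,\qquad \operatorname{var}_{P^\beta}\Gamma\le Cn/k^4.\tag{14}
$$

Let $G=G_n$ be any Gaussian law. Take $\beta=(\frac23,\frac23,-\frac13)$. Under $P$ and $P^\beta$, the means of $\Gamma$ differ by $\frac49$ and its second moments are bounded. The Cauchy–Schwarz inequality gives $\|P-P^\beta\|\ge c$. Since $\|P^\beta-G\|\le3\|P-G\|$, we obtain $\|P-G\|\ge c/4$. Thus $\delta_n$ does not tend to $0$.

Now suppose that $k^4/n\to\infty$, and put $\varepsilon_n=1-\|P-G\|$. The laws $P$ and $G$ have a common component of mass $\varepsilon_n$, so $P^\beta$ and $G$ have one of mass $\varepsilon_n^3$. Choose $r$ disjoint open subintervals of $[\frac59,1]$. By (14), each contains $\Gamma$ with probability $1-o(1)$ under some $P^\beta$. Each therefore contains $\Gamma$ with $G$-probability at least $\varepsilon_n^3-o(1)$. Hence $\limsup\varepsilon_n^3\le1/r$. As $r$ and the sequence $G_n$ are arbitrary, $\delta_n\to1$. □

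## 4. Comparisons and extensions

**4.1.** For symmetric $f$, Grübel (1988, Section 4.1) compares $\hat H_n(t)$ with a difference of order statistics, essentially $X_{j_t:n}-X_{i_t:n}$. This corresponds to fixing $y=0$ in (3). The proof of Proposition 8 then applies with the windows reduced to points, and the constants in (5) and (6) become $O(\log^2n)$. It shows that $N(0,\Sigma_k)$ approximates the normalized differences in total variation whenever $k=o(n^{1/2}/\log^2n)$.

Within that range, Theorem 2 shows that the laws of the two vectors of scale estimators merge if $k=o(n^{2/9})$. They become mutually singular if $k/n^{2/9}\to\infty$.

The failure is visible in the ordinary chi-square statistic $\chi_n^2=Y^T\Sigma_k^{-1}Y$, where $Y=(Y_n(t))_{t\in I_k}$. By (2), the trace of $n^{-1/3}\Sigma_k^{-1}D_k(w)$ is $(2+o(1))k^2n^{-1/3}\int w$. If $k/n^{2/9}\to\tau<\infty$, Theorem 1 therefore gives

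$$
\frac{\chi_n^2-d}{(2d)^{1/2}}\to_{\mathcal D}N\left(-\Big(\frac{2\tau^3}{\alpha_1-\alpha_0}\Big)^{1/2}\int_{\alpha_0}^{\alpha_1}w,\ 1\right).
$$

At this resolution the lengths fluctuate less than the Brownian bridge predicts.

**4.2.** To interpret Theorem 4, let $\gamma=(a'+b')/(b'-a')$. This measures how unevenly the shortest interval grows at its two ends, and it vanishes for symmetric densities. Differentiating (1) gives

$$
w=v\left(\frac{(1-\gamma^2)H'}{2H''}\right)^{2/3}.
$$

Given $H$, knowing $w$ is therefore the same as knowing $|\gamma|$.

For example, fix $0<\gamma<1$ and let $\phi$ be the standard normal density. The split normal density equals $\phi(x/(1-\gamma))$ for $x<0$ and $\phi(x/(1+\gamma))$ for $x\ge0$. It has the same concentration function as $\phi$, hence the same $H$ and the same Gaussian limit process. Its function $w$ is $(1-\gamma^2)^{2/3}$ times that of $\phi$. By Theorem 4, the lengths on $I_k$ admit a test between the two densities with both error probabilities tending to $0$ if and only if $k/n^{2/9}\to\infty$.

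**4.3.** Condition (1) drops Grübel's symmetry assumption but asks for a continuous second derivative. This is used in (4) and to make the bias negligible in the proof of Theorem 1. We have not determined the least smoothness under which the two exponents remain valid. Nor do the results decide whether much finer grids can separate densities that share both $H$ and $|\gamma|$.
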